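# Sharp Identification Functions for Generic Families of General Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The square root of the KKT residual $r$ is the usual threshold for estimating the active set without strict complementarity, and it is justified by a second-order condition. In families of problems with $p$ parameters, both conditions can fail at one point in a way that survives perturbation. We determine which thresholds remain correct. For an open and dense set of $C^\infty$ families, every KKT pair of every member has $w\leqslant p$ weakly active constraints, and near the pair the distance to the KKT point is $O(r^{1/(p+1-w)})$. No constraint qualification is needed, and the exponent is sharp. For $p\geqslant1$, a threshold $\psi(r)\to0$ identifies the active set near all KKT pairs of all these families if and only if $\psi(r)/r^{1/p}\to\infty$. Thus the square root is correct for $p\leqslant1$, and it fails on an open set of families for each $p\geqslant2$.

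**Keywords** General constraints, identification function, working set, parametric optimization, error bound, strict complementarity

## 0 Introduction

This paper concerns families of general constrained optimization problems

$$
(\mathrm P_y)\quad\begin{array}{ll}\min\limits_x & f(x,y)\\ \text{s.t.} & g_j(x,y)\leqslant0,\quad j\in I_1=\{1,\dots,m'\},\\ & g_j(x,y)=0,\quad j\in I_2=\{m'+1,\dots,m\},\end{array}\tag{0.1}
$$

where $x\in R^n$ and $y\in R^p$ is a parameter. Gradients are taken in $x$, and $y$ is omitted when it is fixed. With $I=I_1\cup I_2$ and $L=f+\sum_{j\in I}\lambda_jg_j$, the KKT pairs are the zeros of

$$
\Phi(x,\lambda;y)=\big(\nabla_xL,\ \min\{-g_{I_1},\lambda_{I_1}\},\ g_{I_2}\big).
$$

At a KKT pair $(x^*,\lambda^*)$, let $I_1(x^*)=\{j\in I_1:g_j(x^*)=0\}$. An index $j\in I_1(x^*)$ is *weakly active* if $\lambda_j^*=0$, and $w$ denotes the number of such indices. Strict complementarity means $w=0$.

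A *threshold* is a function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(r)\to\psi(0)=0$ as $r\downarrow0$. It defines the estimate

$$
I_\psi(x,\lambda)=\{j\in I_1:\ g_j(x)+\psi(\|\Phi(x,\lambda)\|)\geqslant0\}.
$$

We call $\psi$ *exact* at $(x^*,\lambda^*)$ if $I_\psi(x,\lambda)=I_1(x^*)$ throughout a neighborhood of this pair.

In 1998, Facchinei, Fischer and Kanzow [2] introduced such estimates. They justified $\psi(r)=\sqrt r$ under second-order conditions, and $\psi(r)=-1/\log r$ at isolated KKT points of analytic problems. Identification based on a Lipschitz error bound was developed further in [3, 4], and that bound is known to hold exactly at noncritical multipliers [5]. Recent work treats noisy data, under either a second-order condition or strict complementarity [6], and primal-dual methods for convex problems [7].

Jian, Wei, Zeng and Pan [1] built the square root into a norm-relaxed algorithm. Their working set is $I_k=I_\psi(x^k,\pi(x^k))\cup I_2$, where

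$$
\pi(x)=-(N^{\mathrm T}N+D)^{-1}N^{\mathrm T}\nabla f(x),\qquad N=(\nabla g_j(x),\ j\in I).\tag{0.2}
$$

Here $D$ is diagonal, with entries $|g_j(x)|$ for $j\in I_1$ and $0$ for $j\in I_2$. They prove that $I_k$ is eventually the active set. Strict complementarity is not assumed, but the strong second-order sufficient condition is.

For a single generic problem, both conditions hold at every local minimizer [8]. Weakly active constraints become unavoidable in families, but there the second-order condition fails too. Consider

$$
\min\ x^3/12+y_2x^2+y_1x\quad\text{s.t.}\ -x\leqslant0.
$$

At $y=0$ the solution is $x^*=0$. For $0<x\leqslant1$, a direct computation gives $\|\Phi(x,\pi(x))\|^{1/2}\leqslant x/2$, so the working set misses the active constraint. Section 4 shows that this failure survives perturbation of the family. We therefore ask: *for how many parameters is the square root correct, and what must replace it beyond that number?*

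For $p=1$, the degenerate points of generic families were classified by Jongen, Jonker and Twilt [9]. Hamada, Hayano and Teramoto [10] recently classified generic constraint systems, without an objective, for $p\leqslant4$. We use no classification and treat all $p$. For an open and dense set of $C^\infty$ families, the main results are as follows:

• every KKT pair has $w\leqslant p$ and satisfies $\|x-x^*\|\leqslant C\|\Phi\|^{1/(p+1-w)}$ locally, so each weakly active constraint *improves* the error bound;

• for bounded $x,\lambda,y$ the constant is uniform, and along paths of approximate KKT pairs the bound holds at a uniform tolerance;

• for $p\geqslant1$, a threshold is always exact if and only if $\psi(r)/r^{1/p}\to\infty$, and the square root can fail precisely when $1\leqslant w\leqslant p-1$;

• under the global convergence assumptions of [1] alone, the algorithm of [1] with exponent $\sigma\in(0,1)$, $\sigma p<1$, converges and identifies the active set.

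The idea of bounding the codimension of a set of degenerate Taylor polynomials comes from the theory of sufficient jets [11, 12]. For one unconstrained germ, the pointwise bound is of the kind given by that theory, and we claim no novelty for it. The handling of nearly critical points is in the spirit of Yomdin [13]. To our knowledge, the dependence on $w$, the uniformity and the characterization of thresholds are new.

## 1 Description of regular families

Write $\mathcal F=(f,g_1,\dots,g_m)$. The following assumption holds throughout.

**Assumption A1** $\mathcal F\in C^\infty(R^n\times R^p,R^{m+1})$.

Let $\mathcal P$ be the space of tuples $b=(b_0,\dots,b_m)$ of polynomials in $x$ of degree at most $p+2$, with any fixed norm. Let $T(x,y)\in\mathcal P$ be the Taylor polynomial of $\mathcal F(x+\cdot\,,y)$ at $0$. For any $C^1$ tuple $b$, put

$$
L_b(x,\lambda)=b_0(x)+\sum_{j\in I}\lambda_jb_j(x),\qquad R_b(x,\lambda)=\|\nabla_xL_b(x,\lambda)\|+\sum_{j\in I}\min\{|b_j(x)|,|\lambda_j|\}.
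$$

For $b=\mathcal F(\cdot,y)$ we write $R(x,\lambda;y)$. Clearly

$$
R(x,\lambda;y)\leqslant(m+1)\|\Phi(x,\lambda;y)\|.\tag{1.1}
$$

Let $W\subseteq I_1$ with $|W|\leqslant p+1$, and put $q=p+1-|W|$. Call $a\in\mathcal P$ *$W$-flat* if there is $\Lambda>0$ with the following property. For every $\tau\in(0,1)$ there are $b\in\mathcal P$ with $\|b-a\|\leqslant\tau$ and $\ell\in(0,\tau]$ such that, for every $u\in(0,1)$, some $(x,\lambda)$ satisfies

$$
\|x\|=u\ell,\quad\|\lambda\|\leqslant\Lambda,\quad R_b(x,\lambda)\leqslant\tau\ell^q,\quad|b_j(x)|+|\lambda_j|\leqslant\tau\ \ (j\in W).\tag{1.2}
$$

Let $Z_W$ be the closure of the set of $W$-flat tuples, and let $Z=\bigcup_WZ_W$. The family is *regular* if $T(x,y)\notin Z$ for all $(x,y)$. Allowing $b\neq a$ in (1.2) is what will make the estimates uniform in $y$.

We use the following standard facts, from [14, 15] for (i) and from [16] for (ii).

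**Lemma 1.1** (i) Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set has the same dimension as its closure. It is a finite union of analytic manifolds, each semialgebraically diffeomorphic to an open cube or a point. A semialgebraic map with nonempty set values has a semialgebraic selection.

(ii) (Puiseux's theorem with parameters.) Let $O\subseteq R^d$ be nonempty and open, and let $\phi:O\times(0,1)\to R^l$ be bounded and semialgebraic. Then there are a nonempty open set $O'\subseteq O$, an integer $M\geqslant1$ and $t_0>0$ such that $\phi(\cdot,t^M)$, $0<t<t_0$, extends analytically to $O'\times(-t_0,t_0)$.

The next lemma is the key step.

**Lemma 1.2** Each $Z_W$ is semialgebraic and has codimension at least $n+p+1$ in $\mathcal P$.

**Proof** The set of $W$-flat tuples is semialgebraic by Lemma 1.1(i). Suppose that it is nonempty, and let $d$ be its dimension.

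*Step 1. Analytic parametrization.* Take a semialgebraic analytic immersion $z\mapsto a(z)$ of an open set $U\subseteq R^d$ into this set. Choose the objects in (1.2) semialgebraically:

$$
\Lambda(z),\quad b(z,\tau),\quad\ell(z,\tau),\quad x(z,u,\tau),\quad\lambda(z,u,\tau).
$$

After shrinking $U$, they are all bounded. Apply Lemma 1.1(ii) to them and to the indicator functions of the conditions $|b_j(x)|\leqslant|\lambda_j|$. After substituting $\tau=t^M$ and shrinking, all are analytic on a box $U\times(u_1,u_2)\times(-t_0,t_0)$. In particular, the set $J=\{j:|b_j(x)|\leqslant|\lambda_j|\}$ is constant for $t>0$.

For $\phi$ analytic on the box, let $\operatorname{ord}\phi$ be the largest $i$ such that $t^{-i}\phi$ is analytic. This order is not lowered by differentiation in $z$ or $u$, by integration in $u$, or by fixing $u$. Put $e=\operatorname{ord}\ell$, so that $1\leqslant e<\infty$.

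By (1.2), $\operatorname{ord}\lambda_j>qe$ for $j\notin J$. Replace these $\lambda_j$ by $0$, and regard $L_b$ as a function of $v=(x,\lambda_J)$. Its gradient then satisfies

$$
G:=\big(\nabla_xL_b(x,\lambda),\ b_J(x)\big),\qquad\operatorname{ord}G>qe.\tag{1.3}
$$

At $t=0$ we have $b=a(z)$, $x=0$, and $b_j(x)=\lambda_j=0$ for $j\in W$.

*Step 2. Recentering.* Fix $u_0\in(u_1,u_2)$. Let $v^0=(x^0,\lambda_J^0)$ be the value of $v$ at $u=u_0$, and put $\Delta=(\xi,\mu)=v-v^0$. Define $c(z,t)\in\mathcal P$ by

$$
c_0=L_b(x^0+\cdot\,,\lambda^0),\qquad c_j=b_j(x^0+\cdot)\quad(j\in I).
$$

Then $L_c(\Delta)=L_b(v)$, and the gradient of $L_c$ at $\Delta$ is $G$. At $t=0$,

$$
a_j=c_j\quad(j\in I),\qquad a_0=c_0-\sum_{j\in J\setminus W}\lambda_j^0c_j.
$$

Thus $a(z)$ is a smooth function of $c(z,0)$ and of $|J\setminus W|$ further numbers. Since $z\mapsto a(z)$ is an immersion,

$$
\operatorname{rank}\partial_zc(z,0)\geqslant d-|J\setminus W|.\tag{1.4}
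$$

*Step 3. A test space.* Because $\|x\|=u\ell$, the function $t^{-e}x$ is analytic, and its norm at $t=0$ depends on $u$. Hence $\operatorname{ord}\xi=e$. Choose $i$ with $\operatorname{ord}\xi_i=e$, and put $\kappa=\operatorname{ord}\Delta\leqslant e$. Define a component $\Delta_*$ of $\Delta$ and a tuple $h^*\in\mathcal P$ as follows.

• If $\kappa=e$, let $\Delta_*=\xi_i$, and let $h^*$ have the single nonzero entry $h_0^*=x_i^{q+1}$.

• If $\kappa<e$, choose $j\in J$ with $\operatorname{ord}\mu_j=\kappa$. Let $\Delta_*=\mu_j$, and let $h^*$ have the single nonzero entry $h_j^*=x_i^q$.

In both cases $L_{h^*}(\Delta)=\xi_i^q\Delta_*$. Let $V\subseteq\mathcal P$ be spanned by the constants in the entries $j\in J\cup W$ and the linear forms in entry $0$. If $q\geqslant1$, add $h^*$ and the monomials $x_i^2,\dots,x_i^q$ in entry $0$. Then

$$
\dim V=|J\cup W|+n+q=|J\setminus W|+n+p+1.\tag{1.5}
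$$

Put $\alpha=t^{-e}\xi_i$ and $\beta=t^{-\kappa}\Delta_*$. By analyticity, we can fix $z$ so that neither $\alpha(z,\cdot,0)$ nor $\beta(z,\cdot,0)$ is identically zero. Let $Q$ be a complement of the kernel of $\partial_zc(z,0)$. For small $t$, the map $\partial_zc(z,t)$ is injective on $Q$.

We claim that, for small $t>0$, its image of $Q$ meets $V$ only in $0$. By (1.4) and (1.5), this gives $d+n+p+1\leqslant\dim\mathcal P$, as required.

*Step 4. Proof of the claim.* Otherwise, along a sequence $t\downarrow0$, there are bounded vectors $\dot z\in Q$ with

$$
h=\partial_zc(z,t)\dot z\in V,\qquad\|h\|=1.
$$

The value of $G$ at $u=u_0$ is $(\nabla c_0(0),c_J(0))$. Also $\operatorname{ord}c_j(0)\geqslant1$ for $j\in W$. Differentiating in $z$ gives

$$
\nabla h_0(0)=O(t^{qe+1}),\qquad h_J(0)=O(t^{qe+1}),\qquad h_W(0)=O(t).\tag{1.6}
$$

If $q=0$, this already says $h=O(t)$, a contradiction.

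Let $q\geqslant1$ and put $E=L_c(\Delta)-L_c(0)$. Then $E=0$ at $u=u_0$, and $\partial_uE=G^{\mathrm T}\partial_u\Delta$. By (1.3), $\operatorname{ord}E>qe+\kappa$. The chain rule gives

$$
L_h(\Delta)-L_h(0)=(\partial_zE)\dot z-G^{\mathrm T}(\partial_z\Delta)\dot z=O(t^{qe+\kappa+1}),
$$

uniformly for $u$ in a compact interval around $u_0$. By (1.6), the constant and linear terms listed there contribute $O(t^{qe+\kappa+1})$ to the left side. Let $\gamma_2,\dots,\gamma_q,\gamma_*$ be the remaining coefficients of $h$. Then

$$
\sum_{l=2}^q\gamma_lt^{le}\alpha^l+\gamma_*t^{qe+\kappa}\alpha^q\beta=O(t^{qe+\kappa+1}).\tag{1.7}
$$

At $t=0$, both $\alpha$ and $\beta$ are nonzero analytic functions of $u$ that vanish at $u_0$. So $\alpha^2,\dots,\alpha^q,\alpha^q\beta$ vanish at $u_0$ to distinct finite orders, and they are linearly independent. By continuity, they stay uniformly independent for small $t$.

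Hence each of $\gamma_lt^{le}$ and $\gamma_*t^{qe+\kappa}$ is $O(t^{qe+\kappa+1})$. All these coefficients are therefore $O(t)$. With (1.6), this gives $h=O(t)$, contradicting $\|h\|=1$. □

**Theorem 1.1** The regular families form an open and dense set in the Whitney $C^\infty$ topology. Moreover, for every $\mathcal F$, the family $\mathcal F(x,y)+b(x)$ is regular for almost every $b\in\mathcal P$.

**Proof** The jets of order $p+2$ in $(x,y)$ whose $x$-part lies in $Z$ form a closed set, which gives openness. By Lemma 1.2, this set is a finite union of manifolds of codimension greater than $n+p$. Density follows from Thom's transversality theorem [17].

If $\mathcal F+b$ is not regular, then $b=(\zeta-T(x,y))(\cdot-x)$ for some $(x,y)$ and some $\zeta\in Z$. Such $b$ lie in finitely many smooth images of manifolds of dimension less than $\dim\mathcal P$. They form a null set. □

## 2 Uniform and local error bounds

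In Sections 2 and 3 we make the following assumption, which is generic by Theorem 1.1.

**Assumption A2** The family $\mathcal F$ is regular.

Fix a compact set $K\subset R^n\times R^p$ and a number $\Lambda>0$. By Taylor's formula,

$$
|R(x,\lambda;y)-R_{T(\bar x,y)}(x-\bar x,\lambda)|=O(\|x-\bar x\|^{p+2}),\tag{2.1}
$$

uniformly for $(\bar x,y)\in K$, $\|x-\bar x\|\leqslant1$ and $\|\lambda\|\leqslant\Lambda$. The same estimate holds for the values of the constraints.

**Lemma 2.1** Suppose that Assumptions A1–A2 hold. There is $\delta\in(0,1)$, depending only on $\mathcal F,K,\Lambda$, with the following property. Let $(\bar x,y)\in K$, $0<\ell\leqslant\delta$, $W\subseteq I_1$ and $q=p+1-|W|\geqslant0$. Then, for some $u\in(0,1)$, no pair $(x,\lambda)$ satisfies

$$
\|x-\bar x\|=u\ell,\quad\|\lambda\|\leqslant\Lambda,\quad R(x,\lambda;y)\leqslant\delta\ell^q,\quad|g_j(x,y)|+|\lambda_j|\leqslant\delta\ \ (j\in W).\tag{2.2}
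$$

**Proof** Otherwise there are $\delta_\nu\to0$, $\ell_\nu\leqslant\delta_\nu$, $(\bar x^\nu,y^\nu)\to(\bar x,y)$ and a fixed $W$ for which (2.2) is solvable for every $u$. Put $b^\nu=T(\bar x^\nu,y^\nu)$, so that $b^\nu\to T(\bar x,y)$. Since $q<p+2$, (2.1) shows that for each $\tau$ the data $b^\nu,\ell_\nu$ satisfy (1.2) once $\nu$ is large. Thus $T(\bar x,y)$ is $W$-flat, contrary to A2. □

**Theorem 2.1** Suppose that Assumptions A1–A2 hold, and put $C_1=(m+1)/\delta$. Let $W\subseteq I_1$, $|W|\leqslant p$ and $0<\varepsilon\leqslant\delta^{p+1}/C_1$. Let $(x(s),\lambda(s))$, $0\leqslant s\leqslant1$, be a continuous path with $(x(0),y)\in K$, along which

$$
\|\lambda\|\leqslant\Lambda,\qquad\|\Phi(x,\lambda;y)\|\leqslant\varepsilon,\qquad|g_j(x,y)|+|\lambda_j|\leqslant\delta\ \ (j\in W).
$$

Then $\|x(s)-x(0)\|\leqslant C_1\varepsilon^{1/(p+1-|W|)}$ for all $s$.

**Proof** Put $q=p+1-|W|$ and $\ell=(C_1\varepsilon)^{1/q}$. Then $\ell\leqslant\delta$, and $R\leqslant\delta\ell^q$ along the path by (1.1). If the path reached distance $\ell$ from $x(0)$, it would solve (2.2) for every $u\in(0,1)$. So it stays within distance $\ell\leqslant C_1\varepsilon^{1/q}$. □

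**Theorem 2.2** Suppose that Assumptions A1–A2 hold. Let $(x^*,\lambda^*)$ be a KKT pair of $(\mathrm P_y)$ with $(x^*,y)\in K$ and $\|\lambda^*\|<\Lambda$. Then $w\leqslant p$, and for all $(x,\lambda)$ in a neighborhood of $(x^*,\lambda^*)$,

$$
\|x-x^*\|^{p+1-w}\leqslant4C_1\|\Phi(x,\lambda;y)\|.\tag{2.3}
$$

**Proof** If $w>p$, let $W$ consist of $p+1$ weakly active indices, so that $q=0$. For small $\ell$, every pair $(x,\lambda^*)$ with $\|x-x^*\|=u\ell$ satisfies (2.2) with $\bar x=x^*$, by continuity. This contradicts Lemma 2.1.

Now let $W$ be the set of all weakly active indices, and put $q=p+1-w$ and $b=T(x^*,y)$. Let $S$ be the set of $s>0$ for which some $(\xi,\lambda)$ satisfies

$$
\|\xi\|=s,\quad\|\lambda\|\leqslant\Lambda,\quad R_b(\xi,\lambda)\leqslant\tfrac\delta2s^q,\quad|b_j(\xi)|+|\lambda_j|\leqslant\tfrac\delta2\ \ (j\in W).\tag{2.4}
$$

This set is semialgebraic. So, for small $\ell$, it either contains $(0,\ell)$ or is disjoint from it. In the first case, (2.1) makes (2.2) solvable for all $u$ when $\ell$ is small, which is impossible. Hence $S\cap(0,\ell)=\emptyset$ for some $\ell>0$.

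Let $(x,\lambda)$ be near $(x^*,\lambda^*)$, with $\xi=x-x^*$ and $s=\|\xi\|>0$. The second and fourth conditions of (2.4) hold, so the third fails. By (2.1), $R(x,\lambda;y)\geqslant\delta s^q/4$ for small $s$. Now (1.1) gives (2.3). □

**Remark 1** The constant in (2.3) is the same at all KKT pairs covered by $K$ and $\Lambda$, but the neighborhood depends on the pair. Theorem 2.1 involves no such neighborhood. Neither result requires a unique multiplier or a local minimizer.

**Corollary 2.1** Suppose that Assumptions A1–A2 hold. Let $(x(y),\lambda(y))$ be a continuous branch of KKT pairs defined near $y^*$, with $w$ weakly active indices at $y^*$. Then $\|x(y)-x(y')\|\leqslant C\|y-y'\|^{1/(p+1-w)}$ for some $C$ and all $y,y'$ near $y^*$.

**Proof** Over the segment from $y$ to $y'$, the branch is a path on which $\|\Phi(\cdot,\cdot\,;y)\|=O(\|y-y'\|)$. Apply Theorem 2.1, with $W$ the set of weakly active indices at $y^*$. □

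## 3 Exact identification and strong convergence

**Theorem 3.1** Suppose that Assumptions A1–A2 hold. Let $(x^*,\lambda^*)$ be a KKT pair of $(\mathrm P_y)$, and let $\psi$ be a threshold with $\psi(r)\geqslant r$ for small $r$. Then $\psi$ is exact at $(x^*,\lambda^*)$ if

$$
w=0\qquad\text{or}\qquad\lim_{r\downarrow0}\psi(r)/r^{1/(p+1-w)}=\infty.
$$

In particular:

(i) if $p\geqslant1$ and $\psi(r)/r^{1/p}\to\infty$, then $\psi$ is exact at every KKT pair of every member of the family;

(ii) for $0<\sigma<1$, the threshold $r^\sigma$ is exact unless $1\leqslant w\leqslant p+1-1/\sigma$.

**Proof** Let $(x,\lambda)$ be near $(x^*,\lambda^*)$, and put $r=\|\Phi(x,\lambda)\|$. Inactive indices are excluded from $I_\psi$ by continuity. If $j\in I_1$ and $\lambda_j^*>0$, then $\lambda_j>-g_j(x)$, so $|g_j(x)|\leqslant r\leqslant\psi(r)$. If $j$ is weakly active, then (2.3) gives

$$
|g_j(x)|=O(\|x-x^*\|)=O(r^{1/(p+1-w)}),\tag{3.1}
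$$

which is at most $\psi(r)$ for small $r$. This proves exactness. Part (i) follows because $p+1-w\leqslant p$ when $w\geqslant1$, and part (ii) by comparing exponents. □

**Remark 2** The constant in (3.1) depends only on $\mathcal F,K,\Lambda$. So for $p\geqslant1$, one sufficiently large multiple $Cr^{1/p}$ is exact at all KKT pairs covered by $K$ and $\Lambda$. By Theorem 4.1 below, no multiple works for all regular families.

Exactness holds in a neighborhood that may be very small. The next result guarantees that no active constraint is lost, at a tolerance common to all parameters.

**Theorem 3.2** Suppose that Assumptions A1–A2 hold and $p\geqslant1$. There are $C,\varepsilon_0>0$, depending only on $\mathcal F,K,\Lambda$, with the following property. Let $0<\varepsilon\leqslant\varepsilon_0$. Let a KKT pair $(x^*,\lambda^*)$ of $(\mathrm P_y)$, with $(x^*,y)\in K$, be joined to $(x,\lambda)$ by a path on which $\|\Phi\|\leqslant\varepsilon$ and the multipliers have norm at most $\Lambda$. Then, for $l=1,\dots,p$, fewer than $l$ indices $j\in I_1(x^*)$ satisfy

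$$
|g_j(x)|>C\varepsilon^{1/(p+1-l)}.
$$

In particular, $|g_j(x)|\leqslant C\varepsilon^{1/p}$ for all $j\in I_1(x^*)$.

**Proof** Take $\delta$ and $C_1$ for the closed $1$-neighborhood of $K$. Let $H\geqslant1$ bound the norms $\|\nabla g_j\|$ there, and put $C=3HC_1$.

By Theorem 2.1 with $W=\emptyset$, the path stays within $C_1\varepsilon^{1/(p+1)}$ of $x^*$. So we can choose $\varepsilon_0\leqslant\delta^{p+1}/C_1$ such that this distance is at most $1$ and $|g_j|\leqslant\delta/2$ along the path for all $j\in I_1(x^*)$. We may also assume $\varepsilon_0\leqslant\delta/2$.

Suppose that a set $W\subseteq I_1(x^*)$ of $l$ indices satisfies $|g_j(x)|>\theta:=C\varepsilon^{1/q}$, where $q=p+1-l$. Let $\hat x$ be the last point of the path at which $\min_{j\in W}|g_j|\leqslant\theta/2$. From there on, $|g_j|\geqslant\theta/2>\varepsilon$ for $j\in W$, and hence $|\lambda_j|\leqslant\varepsilon$.

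Theorem 2.1 applies to this final piece and gives $\|x-\hat x\|\leqslant C_1\varepsilon^{1/q}$. But some $g_j$ changes on it by more than $\theta/2>HC_1\varepsilon^{1/q}$, a contradiction. □

We now turn to the algorithm of [1], applied to one problem $(\mathrm P_y)$ with the threshold $r^\sigma$, $0<\sigma<1$. The original choice is $\sigma=1/2$. We keep only the global convergence assumptions of [1].

**Assumption A3** At every $x$ with $g_j(x)\leqslant0$ for all $j\in I$, the gradients of the equality constraints and of the active inequality constraints are linearly independent. The iterates $x^k$ are bounded, and the matrices $B_k$ of the algorithm are bounded and uniformly positive definite.

**Theorem 3.3** Suppose that Assumptions A1–A3 hold and the algorithm generates an infinite sequence. Then the whole sequence converges to a KKT point $x^*$. If $\sigma p<1$, then $I_k=I_1(x^*)\cup I_2$ for all large $k$.

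**Proof** We use the following results of [1, Lemmas 1.1–1.3, Lemma 2.1, Theorem 2.1]:

• $\pi$ is well defined, hence continuous, on $\{g\leqslant0\}$, and it is the unique multiplier at each KKT point;

• the penalty parameter is eventually a constant $c$;

• the directions satisfy $\nabla F_c(x^k)^{\mathrm T}d^k\leqslant-\frac12(d^k)^{\mathrm T}B_kd^k$, where $F_c=f-c\sum_{j\in I_2}g_j$;

• every accumulation point is a KKT point.

Their proofs use only that the identification function is continuous, nonnegative, and positive away from KKT pairs. They therefore apply to every $\sigma$.

The algorithm takes steps $t_kd^k+t_k^2\widetilde d^k$ with $t_k\leqslant1$ and $\|\widetilde d^k\|\leqslant\|d^k\|$. Thus $\|x^{k+1}-x^k\|\leqslant2t_k\|d^k\|$. Its Armijo condition then gives, for some $c'>0$ and all large $k$,

$$
F_c(x^k)-F_c(x^{k+1})\geqslant c'\|x^{k+1}-x^k\|^2.
$$

Hence $\|x^{k+1}-x^k\|\to0$, and the set of accumulation points is connected. By (2.3) and the continuity of $\pi$, every KKT point is isolated. So there is only one accumulation point $x^*$, and $(x^k,\pi(x^k))\to(x^*,\pi(x^*))$. The last assertion follows from Theorem 3.1(ii). □

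**Remark 3** For $p\leqslant1$, Theorem 3.3 covers the unchanged algorithm of [1]. It concerns convergence and identification only. We do not claim superlinear convergence without a second-order condition.

## 4 Sharpness examples

**Theorem 4.1** Let $1\leqslant w\leqslant p$ and $q=p+1-w$. Let $\psi$ be a threshold with $\liminf_{r\downarrow0}\psi(r)/r^{1/q}<\infty$. For $n=m=m'=w$, there is a nonempty open set of regular families, each of which has a parameter $y^*$ and a strict local minimizer $x^*$ of $(\mathrm P_{y^*})$ such that:

(i) all $w$ constraints are weakly active at $x^*$, and their gradients are linearly independent;

(ii) $I_\psi(x^\nu,\pi(x^\nu))=\emptyset$ along a sequence of feasible points $x^\nu\to x^*$;

(iii) the exponent $p+1-w$ in (2.3) cannot be lowered, whatever the constant.

**Proof** Choose $A>\liminf_{r\downarrow0}\psi(r)/r^{1/q}$ and $\theta>0$ with $A(20\theta)^{1/q}<1/2$. The model family is $g_j=-x_j$ and

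$$
f=\frac{\theta x_1^{q+1}}{q+1}+\frac12\sum_{j=2}^w(x_j-x_1)^2+\sum_{j=1}^wy_jx_j+\sum_{i=2}^qy_{w+i-1}x_1^i.\tag{4.1}
$$

Consider any family sufficiently $C^{p+3}$-close to the model on a compact neighborhood of the origin. By Theorem 1.1, the regular ones among these form a nonempty open set.

Use $\xi=-g(x,y)$ as local coordinates, and let $\hat f(\xi,y)$ be the objective in them. The equations $\partial\hat f/\partial\xi_j=0$, $j\geqslant2$, determine $\xi_j=\chi_j(s,y)$, where $s=\xi_1$. Put $\varphi(s,y)=\hat f(s,\chi(s,y),y)$. For the model, $\chi_j=s-y_j$ and

$$
\varphi=\frac{\theta s^{q+1}}{q+1}+(y_1+\dots+y_w)s+\sum_{i=2}^qy_{w+i-1}s^i-\frac12\sum_{j=2}^wy_j^2.
$$

So for the model, the map

$$
y\mapsto\big(\chi_2,\dots,\chi_w,\ \partial_s\varphi,\dots,\partial_s^q\varphi\big)\big|_{s=0}\in R^p
$$

is a linear isomorphism. For the perturbed family it therefore has a zero $y^*$ near $0$. Fix $y=y^*$, and let $x^*$ correspond to $\xi=0$. Then $\nabla f(x^*)=0$, which gives (i). For small $s>0$,

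$$
\chi_j(s)\geqslant s/2,\qquad0<\varphi'(s)\leqslant2\theta s^q.
$$

Since $\hat f$ is strongly convex in $(\xi_2,\dots,\xi_w)$, the point $x^*$ is a strict local minimizer.

Let $x(s)$ correspond to $\xi=(s,\chi(s))$. Every constraint has slack at least $s/2$ there. The matrix $N$ in (0.2) is close to minus the identity, so $\|N\|\leqslant2$ and $\|N^{-1}\|\leqslant2$. Hence $0<\|\nabla f(x(s))\|\leqslant4\theta s^q$.

The vector $\pi$ minimizes $\|\nabla f+N\pi\|^2+\pi^{\mathrm T}D\pi$. Comparison with $0$ gives $\|\nabla f+N\pi\|\leqslant\|\nabla f\|$, and then $\|\pi\|\leqslant4\|\nabla f\|$. Also $|\min\{-g_j,\pi_j\}|\leqslant|\pi_j|$, and $x(s)$ is not a KKT point. Therefore

$$
0<r(s):=\|\Phi(x(s),\pi(x(s)))\|\leqslant20\theta s^q.\tag{4.2}
$$

Since $\|x(s)-x^*\|$ is of order $s$, this proves (iii).

Finally, $r(s)$ is continuous and tends to $0$. So there are $s_\nu\downarrow0$ with $\psi(r(s_\nu))\leqslant Ar(s_\nu)^{1/q}<s_\nu/2$. This proves (ii). □

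The exponent in (2.3) is also sharp for $w=0$. Take $m=0$ and $f=x^{p+2}+\sum_{i=1}^py_ix^i$. The map $(x,y)\mapsto(\partial_xf,\dots,\partial_x^{p+1}f)$ has a nondegenerate zero at the origin. Every nearby family therefore has a point at which $\partial_xf=O(|x-x^*|^{p+1})$.

Theorem 3.1(i) and the case $w=1$ of Theorem 4.1 together answer the question of the introduction.

**Corollary 4.1** Let $p\geqslant1$. A threshold $\psi$ is exact at all KKT pairs of all regular $p$-parameter families, in all dimensions, if and only if $\psi(r)/r^{1/p}\to\infty$ as $r\downarrow0$.

The failure also occurs along the actual iterates.

**Theorem 4.2** Let $p\geqslant2$ and $1/p\leqslant\sigma<1$. There is a nonempty open set of regular families with $n=m=m'=1$, each of which has a parameter $y^*$ and an interval of starting points with the following property. The algorithm of [1], with threshold $r^\sigma$ and $B_k=1$, satisfies Assumption A3 and converges to a minimizer at which the constraint is active, but $I_k=\emptyset$ for every $k$.

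**Proof** Take the families in the proof of Theorem 4.1 with $w=1$ and $(20\theta)^{1/p}<1/2$. Impose also the open condition $|\partial_xg_1+1|<1/2$ everywhere, which gives the independence required in A3.

By (4.2), the working set is empty on some interval $(x^*,\bar x]$. Since $f'(x^*)=f''(x^*)=0$, we may assume that $0<f'(x)<x-x^*$ and $|f''(x)|\leqslant1$ there.

With an empty working set, the direction of [1] is $d^k=-f'(x^k)$ and the correction is zero. The point $x^k+d^k$ lies in $(x^*,x^k)$ and decreases $f$ by at least $f'(x^k)^2/2$. It is accepted, because the Armijo constant is less than $1/2$. So the iterates remain in the interval and decrease to $x^*$. □

Table 1 lists the first cases of Theorems 2.2, 3.1 and 4.1.

**Table 1.** Sharp exponent $\gamma$ in $\|x-x^*\|=O(\|\Phi\|^\gamma)$ for regular families

| | $w=0$ | $w=1$ | $w=2$ | $w=3$ | Exponents $\sigma\in(0,1)$ that are always exact |
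|---|---|---|---|---|---|
| $p=1$ | $1/2$ | $1$ | – | – | all |
| $p=2$ | $1/3$ | $1/2^{\ \dagger}$ | $1$ | – | $\sigma<1/2$ |
| $p=3$ | $1/4$ | $1/3^{\ \dagger}$ | $1/2^{\ \dagger}$ | $1$ | $\sigma<1/3$ |

A dash marks a case that does not occur. A dagger marks a case in which the square root fails on an open set of families.
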